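\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathcal N}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\widetilde Q}
\newcommand{\la}{\lambda}
\newcommand{\si}{\sigma}
\newcommand{\om}{\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pr}[1]{|#1\rangle\langle #1|}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[lemma]{Remark}
\newtheorem{exam}[lemma]{Example}
\allowdisplaybreaks

\begin{document}
\title{Remainder terms and reversibility criteria\\ for optimized quantum $f$-divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}
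\maketitle

\begin{abstract}
We bound the Bures error of the rotated and universal Petz maps by the loss of an optimized $f$-divergence, for $2$-positive channels between von Neumann algebras. When the L\"owner measure of $f$ dominates a multiple of $\la|f'(\la)|\,d\la$ and the max-relative entropy is bounded, we find the optimal remainder term up to constants. In the worst case, no recovery map that restores the reference state does better than the universal Petz map by more than a constant factor. We also prove two exact criteria in finite dimensions. The universal recovery inequality of Junge et al.\ holds for the optimized $f$-divergence with constant $\kappa$ if and only if $f+\kappa\log$ is operator anti-monotone. Preservation of the divergence always implies reversibility if and only if $x^2|f'(x)|$ is unbounded and the L\"owner measure has infinite support. These results strengthen the recoverability theorem of Gao and Wilde and correct its general form: their regularity condition is neither necessary nor sufficient for reversibility.
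\end{abstract}

\tableofcontents

\section{Introduction}

The relative entropy $D(\rho\|\si)$ cannot increase under a quantum channel $\Phi$. Write $\rho_0=\Phi(\rho)$ and $\si_0=\Phi(\si)$. By a theorem of Petz \cite{Petz88}, a finite relative entropy is preserved exactly when one channel takes $(\rho_0,\si_0)$ back to $(\rho,\si)$. Quantitative versions began with \cite{FR,Wilde15} and led to the inequality
\begin{equation}\label{eq:JRSWW}
D(\rho\|\si)-D(\rho_0\|\si_0)\ge-\log F\big(\rho,R^u_\si(\rho_0)\big)
\end{equation}
of Junge, Renner, Sutter, Wilde and Winter \cite{JRSWW}. Here $F$ is the fidelity, and $R_\si^u$ is an average of the rotated Petz maps $R_\si^t$. Faulkner and Hollands \cite{FH} proved \eqref{eq:JRSWW} for $2$-positive channels between von Neumann algebras.

Wilde \cite{Wilde18} associated an optimized $f$-divergence $\Q_f$ with each operator anti-monotone function $f$. This family contains the relative entropy and the sandwiched R\'enyi quasi-entropies. Building on the resolvent method of Carlen and Vershynina \cite{CV17,CV18}, Gao and Wilde \cite{GW} studied recovery in terms of
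\begin{equation}\label{eq:deltaL}
\delta:=\Q_f(\rho\|\si)-\Q_f(\rho_0\|\si_0),\qquad L:=\inf\{c:\rho\le c\si\}.
\end{equation}
They call $f$ regular if its L\"owner measure has a density that is bounded below, by $1/c(S,T)$ say, on each interval $(S,T)$ with $0<S<T<\infty$. For such $f$, their general estimate \cite[Lemma~4.19]{GW} asserts that
\begin{equation}\label{eq:GW}
\|\rho-R^t_\si(\rho_0)\|_1\le\frac{2\cosh\pi t}{\pi}\Big(4\sqrt{SL}+\sqrt{c(S,T)\log(T/S)\,\delta}+4T^{-1/2}\Big).
\end{equation}
For the sandwiched quasi-entropy of order $\alpha$ they deduce that $\delta$ dominates the $p$th power of the error, with a constant depending on $L$ \cite[Theorem~4.20]{GW}. The allowed exponents are $p>2\alpha$ if $\alpha>1$, and $p>2\alpha/(2\alpha-1)$ if $1/2<\alpha<1$. They close by asking for universal remainder terms in the sense of \eqref{eq:JRSWW}.

The later results known to us concern particular functions $f$. At $\alpha=2$, remainders quadratic in the trace norm were found by Cree and Sorce \cite{CS} and by Gao, Li, Marvian and Rouz\'e \cite{GLMR}. For the relative entropy in finite dimensions, Yang \cite{Yang} gave an integral formula for the loss, and square-root error bounds at each rotation with constants depending on the spectra. The case of equality for sandwiched divergences is due to Jen\v cov\'a \cite{Jen17,Jen21}, and is now known for positive maps \cite{JvL}. Our subject is the dependence of recoverability on a general $f$.

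\section{Summary of results}

Two functions govern the results:
\[
m(x):=x|f'(x)|,\qquad h(x):=x^2|f'(x)|.
\]
We assume throughout that $\si$ and $\si_0$ are faithful and that $\Q_f(\rho\|\si)<\infty$. Errors are measured in the Bures distance $B$, which dominates the trace distance.

\begin{enumerate}
\item We prove a replacement for \eqref{eq:GW} for $2$-positive channels between von Neumann algebras (Theorem~\ref{thm:main}). The term $T^{-1/2}$ becomes a multiple of $h(T)^{-1/2}$, and for $R_\si^u$ the logarithm disappears.

\item Suppose that $|f'(1)|=1$ and that the L\"owner measure dominates a multiple of $m(\la)\,d\la$. For $L$ bounded by a fixed constant that is at least $48$, the optimal remainder at squared Bures error $\eps$ is, up to constants,
\begin{equation}\label{eq:Psi}
\Psi_f(\eps):=\eps\,\inf\{m(\la):\la\ge\eps,\ h(\la)\le1/\eps\}.
\end{equation}
The map $R_\si^u$ attains it. No recovery map that restores $\si$ improves on it, even one chosen with knowledge of $\rho$ (Theorem~\ref{thm:sharp}). In the sandwiched case $\Psi_f(\eps)=\eps^{\max\{\alpha,1/\alpha\}}$.

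\item The inequality $\delta\ge-\kappa\log F(\rho,R_\si^u(\rho_0))$ holds in all finite dimensions if and only if $f+\kappa\log$ is operator anti-monotone (Theorem~\ref{thm:universal}). For operator anti-monotone $f$, this answers the question of \cite{GW} in its literal form.

\item In finite dimensions, $\delta=0$ always implies reversibility if and only if $h$ is unbounded and the L\"owner measure has infinite support. If $h$ is unbounded, a M\"untz-type condition on the support suffices in every von Neumann algebra, and this condition is necessary when the support is bounded (Theorem~\ref{thm:rev}). In particular, \eqref{eq:GW} is false for some regular $f$ (Remark~\ref{rem:GW}).
\end{enumerate}

The main new tool is Lemma~\ref{lem:tail}. It shows that near-optimality in the definition of $\Q_f$ controls the upper spectral tail of the relative modular operator.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:rec} proves the recovery bounds. Section~\ref{sec:opt} treats optimality, and Section~\ref{sec:rev} treats reversibility.

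\section{Preliminaries}\label{sec:prelim}

\subsection{Operator anti-monotone functions}

Let $f:(0,\infty)\to\R$ be operator anti-monotone and not constant. L\"owner's theorem \cite{Bhatia} gives a unique representation
\begin{equation}\label{eq:loewner}
f(x)=f(1)-b(x-1)+\int_{[0,\infty)}\Big(\frac1{x+\la}-\frac1{1+\la}\Big)d\nu(\la),
\end{equation}
where $b\ge0$, $\nu\ge0$ and $\int(1+\la)^{-2}d\nu<\infty$. We write $w$ for the density of the absolutely continuous part of $\nu$. For $f=-\log$ we have $w=m=1$. In general,
\begin{equation}\label{eq:h}
h(x)=bx^2+\int\Big(\frac x{x+\la}\Big)^2d\nu(\la).
\end{equation}
Thus $h$ is positive and nondecreasing, $h(x)/x^2$ is nonincreasing, and
\begin{equation}\label{eq:lip}
m(x)\le\max\{x/y,y/x\}\,m(y).
\end{equation}
The function $h$ is bounded exactly when $b=0$ and $\nu$ is finite. The function $g(y):=f(1/y)$ is increasing and concave, with $g'(y)=h(1/y)$.

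\subsection{Optimized $f$-divergences}

We use the Haagerup spaces $L_p(\M)$ and identify normal functionals with their densities \cite{Terp,Hiai}. For matrix algebras these are the Schatten classes. We use the standard fact that $\zeta\zeta^*\le\varphi$ implies $\zeta=\varphi^{1/2}a$ for a contraction $a\in\M$, and its adjoint version.

Let $\rho,\si$ be normal states with $\si$ faithful, and put $\xi=\rho^{1/2}$. For faithful $\om\in L_1(\M)^+$, the relative modular operator $\Delta=\Delta(\si,\om)$ satisfies
\[
\Delta^{1/2}(a\om^{1/2})=\si^{1/2}a\quad(a\in\M),\qquad\Delta^{it}\zeta=\si^{it}\zeta\om^{-it}.
\]
The spaces $\M\om^{1/2}$ and $\si^{1/2}\M$ are cores for $\Delta^{1/2}$ and $\Delta^{-1/2}$. Let $\mu_\om$ be the spectral distribution of $\Delta$ in the vector $\xi$. Call $\om$ \emph{admissible} if $\int x\,d\mu_\om<\infty$. Then $q(\om):=\int f\,d\mu_\om$ is well defined in $(-\infty,\infty]$, and
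\[
\Q_f(\rho\|\si):=\sup\{q(\om):\om\text{ admissible},\ \tr\om\le1\}.
\]
By monotone convergence, requiring $\tr\om<1$ gives the same supremum.

For $\la\ge0$ put $r_\la(\om)=\int(x+\la)^{-1}d\mu_\om$. For $\la>0$, minimizing $\la^{-1}\|\xi-\zeta\|^2+\|\Delta^{-1/2}\zeta\|^2$ over a core gives the familiar formula (cf.\ \cite{Kosaki,Hollands})
\begin{equation}\label{eq:var}
r_\la(\om)=\inf_{a\in\M}\big\{\la^{-1}\|\xi-\si^{1/2}a\|_2^2+\tr(\om a^*a)\big\}.
\end{equation}
Hence $r_\la$ is increasing and concave in $\om$. So are
\begin{equation}\label{eq:ends}
r_0(\om)=\lim_{\la\to0}r_\la(\om)\quad\text{and}\quad-\int x\,d\mu_\om=\lim_{\la\to\infty}\big(\la^2r_\la(\om)-\la\big).
\end{equation}
It follows that the admissible functionals form a convex, upward closed set, on which $q$ is increasing and concave by \eqref{eq:loewner}. Factorizing $\xi$ shows that
\begin{equation}\label{eq:moments}
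\rho\le c\,\om\ \Longrightarrow\ \int x\,d\mu_\om\le c,\qquad\text{and}\qquad r_0(\om)\le L\tr\om.
\end{equation}
In particular $(1-\epsilon)\om+\epsilon\rho$ is always admissible. Our definition therefore agrees with the supremum over faithful states in \cite{Wilde18,GW}; admissibility only excludes integrals of the form $\infty-\infty$.

Suppose that $\M=\bigoplus_iB(H_i)$ is a finite sum, $\si=\bigoplus\si_i$, and $\rho=\bigoplus p_i\pr{\psi_i}$ with unit vectors $\psi_i$. Then
\begin{equation}\label{eq:pure}
\Q_f(\rho\|\si)=\sup\Big\{\sum_ip_i\ip{\psi_i}{f(\si_i/y_i)\psi_i}:y_i>0,\ \sum_iy_i=1\Big\}.
\end{equation}
Indeed, the eigenvalues of $\om_i$ are at most $y_i=\tr\om_i$, and $f$ is decreasing. The resulting bound is approached when $\psi_i$ is an eigenvector of $\om_i$ with eigenvalue close to $y_i$.

\subsection{Petz maps and the Bures distance}

A \emph{channel} is a map $\Phi:L_1(\M)\to L_1(\N)$ whose adjoint $\Phi^\dagger$ is normal, unital and $2$-positive. The channels in all our examples are completely positive. A \emph{triple} $(\Phi,\rho,\si)$ consists of a channel and two normal states such that $\si$ and $\si_0$ are faithful and $\Q_f(\rho\|\si)<\infty$. An index $0$ marks objects belonging to $\N$. Besides \eqref{eq:deltaL}, we use
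\[
K:=\Q_f(\rho\|\si)-f(2).
\]

The Petz map \cite{Petz88,Hiai} of a normal state $\varphi$ is the positive contraction $R_\varphi:L_1(\N)\to L_1(\M)$ that first compresses to the support of $\varphi_0=\Phi(\varphi)$ and satisfies
\[
R_\varphi(\varphi_0^{1/2}n\varphi_0^{1/2})=\varphi^{1/2}\Phi^\dagger(n)\varphi^{1/2}\qquad(n\in\N).
\]
The rotated and universal Petz maps of $\si$ are the channels
\[
R^t_\si(X)=\si^{-it}R_\si(\si_0^{it}X\si_0^{-it})\si^{it},\qquad
R^u_\si=\int_\R R_\si^t\,d\beta(t),\qquad d\beta(t)=\frac{\pi\,dt}{2\cosh^2\pi t}.
\]
They send $\si_0$ to $\si$ and do not depend on $\rho$.

Let $F(\rho,\varphi)=\|\rho^{1/2}\varphi^{1/2}\|_1^2$ and $B^2=2-2\sqrt F$. We use the concavity of $\sqrt F$ and the standard inequalities
\begin{equation}\label{eq:bures}
\|\rho-\varphi\|_1\le2B(\rho,\varphi),\qquad B^2\le-\log F,\qquad
B(\rho,\varphi)\ge\big|\sqrt{\rho(P)}-\sqrt{\varphi(P)}\big|,
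\end{equation}
where $P$ is any projection.

\section{Recoverability for optimized $f$-divergences}\label{sec:rec}

\subsection{Comparison of relative modular operators}

Fix a triple. The idea of lifting $\om_0$ by $R_\rho$ is Wilde's \cite{Wilde18}; see also \cite{GW,Li}. For $\om_0=\rho_0$, the next lemma is essentially contained in \cite{Petz88} and \cite[Lemma~2]{FH}.

\begin{lemma}\label{lem:VW}
Let $\om_0\in L_1(\N)^+$ and $\om\in L_1(\M)^+$ be faithful, with $\om\ge R_\rho(\om_0)$. Put $\Delta=\Delta(\si,\om)$ and $\Delta_0=\Delta(\si_0,\om_0)$. There are contractions $V,W:L_2(\N)\to L_2(\M)$ such that $V\xi_0=\xi$, $V^*\xi=\xi_0$, $W\Delta_0^{1/2}\subset\Delta^{1/2}V$, and
\begin{equation}\label{eq:fid}
|\ip{\xi}{\Delta^{-it}W\Delta_0^{it}\xi_0}|^2\le F\big(\rho,R_\si^t(\rho_0)\big)\qquad(t\in\R).
\end{equation}
\end{lemma}

\begin{proof}
Set $V(n\xi_0)=\Phi^\dagger(n)\xi$, and $V=0$ on $(\N\xi_0)^\perp$. The Schwarz inequality makes $V$ a contraction. Since it maps the unit vector $\xi_0$ to the unit vector $\xi$, also $V^*\xi=\xi_0$.

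By $2$-positivity,
\[
|\ip{\zeta'}{\Phi^\dagger(nn_1)\zeta''}|^2\le\ip{\zeta'}{\Phi^\dagger(nn^*)\zeta'}\,\ip{\zeta''}{\Phi^\dagger(n_1^*n_1)\zeta''}.
\]
With $\zeta''=\xi a$, $a\in\M$, and $\zeta=n_1\xi_0$, this reads
\[
|\ip{\zeta'}{V(n\zeta)a}|^2\le\ip{\zeta'}{\Phi^\dagger(nn^*)\zeta'}\,\tr\big(a^*R_\rho(\zeta^*\zeta)a\big).
\]
Both sides are continuous in $\zeta$, and are unchanged when $\zeta$ is multiplied on the right by the support of $\rho_0$. So the inequality holds for every $\zeta\in L_2(\N)$.

For $\zeta=\om_0^{1/2}$, the last factor is at most $\|\om^{1/2}a\|_2^2$. Hence $\om^{1/2}a\mapsto V(n\om_0^{1/2})a$ extends to a bounded operator that commutes with right multiplications. It is thus an element $\hat n\in\M$, depending linearly on $n$, with
\[
V(n\om_0^{1/2})=\hat n\,\om^{1/2},\qquad\hat n\hat n^*\le\Phi^\dagger(nn^*).
\]
Define $W(\si_0^{1/2}n)=\si^{1/2}\hat n$. Then $(W\zeta)(W\zeta)^*\le R_\si(\zeta\zeta^*)$ for $\zeta\in\si_0^{1/2}\N$. Taking traces shows that $W$ is a contraction, and the inequality extends to all $\zeta$. The identity $W\Delta_0^{1/2}=\Delta^{1/2}V$ holds on the core $\N\om_0^{1/2}$, hence on the domain of $\Delta_0^{1/2}$.

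Finally, $\zeta_t=\Delta^{-it}W\Delta_0^{it}\xi_0$ satisfies $\zeta_t\zeta_t^*\le R^t_\si(\rho_0)$. So $\zeta_t=R_\si^t(\rho_0)^{1/2}a$ with $\|a\|\le1$, which gives \eqref{eq:fid}.
\end{proof}

In this setting, write $\mu,r_\la$ and $\mu_0,r_\la^0$ for the spectral distributions and resolvent means of $\om$ and $\om_0$. For a bounded Borel function $\phi$ on $(0,\infty)$, define
\[
E(\phi):=\big(\phi(\Delta)\xi-W\phi(\Delta_0)\xi_0\big)\oplus(1-W^*W)^{1/2}\phi(\Delta_0)\xi_0.
\]
The second component accounts for the failure of $W$ to be isometric, as do the correction terms in \cite{Yang}. The map $E$ is linear, and
\begin{equation}\label{eq:E}
\|E(\phi)\|\le\|\phi\|_{L^2(\mu)}+\|\phi\|_{L^2(\mu_0)}.
\end{equation}
For $\la>0$ put $k_\la(x)=\sqrt x/(x+\la)$ and $e(\la)=\|E(k_\la)\|$.

\begin{lemma}\label{lem:E}
We have $\delta\ge0$. For every $\eta>\delta$ there are admissible $\om,\om_0$ of trace at most one, as in Lemma~\ref{lem:VW}, such that $\Q_f(\rho\|\si)-\eta\le q_0(\om_0)\le q(\om)$ and
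\begin{gather}
e(\la)^2\le r_\la-r_\la^0\le L,\qquad\int_{(0,\infty)}(r_\la-r^0_\la)\,d\nu(\la)\le\eta,\label{eq:gap}\\
B\big(\rho,R^t_\si(\rho_0)\big)\le\|E(x^{it})\|,\qquad
B\big(\rho,R^u_\si(\rho_0)\big)^2\le\int_0^\infty e(\la)^2\,d\la.\label{eq:BE}
\end{gather}
\end{lemma}

\begin{proof}
Let $\om_0$ be admissible with $\tr\om_0<1$, and put $\om=R_\rho(\om_0)+(1-\tr\om_0)\si$. By Lemma~\ref{lem:VW}, $\int x\,d\mu\le\int x\,d\mu_0$, so $\om$ is admissible.

Following \cite{CV17}, put $y=(\Delta_0+\la)^{-1}\xi_0$ and $u=(\Delta+\la)^{-1}\xi-Vy$. Since $\ip\xi{Vy}=r_\la^0=\|(\Delta_0+\la)^{1/2}y\|^2$, expanding the square gives
\begin{align*}
r_\la-r^0_\la&=\|(\Delta+\la)^{1/2}u\|^2+\|(\Delta_0+\la)^{1/2}y\|^2-\|(\Delta+\la)^{1/2}Vy\|^2\\
&=e(\la)^2+\la\big(\|u\|^2+\|y\|^2-\|Vy\|^2\big)\ge e(\la)^2.
\end{align*}
By \eqref{eq:loewner} and \eqref{eq:ends}, $q(\om)\ge q_0(\om_0)+\int_{(0,\infty)}(r_\la-r_\la^0)\,d\nu$. This proves $\delta\ge0$. Choosing $\om_0$ with $q_0(\om_0)\ge\Q_f(\rho\|\si)-\eta$ and using \eqref{eq:moments}, we obtain \eqref{eq:gap}.

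We have $\|E(x^{it})\|^2=2-2\operatorname{Re}\ip\xi{\Delta^{-it}W\Delta_0^{it}\xi_0}$, so \eqref{eq:fid} gives the first part of \eqref{eq:BE}. For the second, recall that
\begin{equation}\label{eq:mellin}
x^{it}=\frac{\cosh\pi t}\pi\int_0^\infty\la^{-1/2+it}k_\la(x)\,d\la.
\end{equation}
The truncated integrals converge boundedly, so their images under $E$ converge in norm. Also $e\in L^2(d\la)$, because $\int_0^\infty k_\la(x)^2d\la=1$. Plancherel's theorem in the variable $\log\la$ says that
\begin{equation}\label{eq:planch}
\int_\R\Big\|\frac{\cosh\pi t}\pi\int_0^\infty\la^{-1/2+it}v(\la)\,d\la\Big\|^2d\beta(t)=\int_0^\infty\|v(\la)\|^2d\la
\end{equation}
for square-integrable $v$ with values in a Hilbert space. Take $v(\la)=E(k_\la)$ and use the convexity of $B(\rho,\cdot)^2$.
\end{proof}

\subsection{The spectral tail of a near-optimizer}

For the standard $f$-divergence one takes $\om=\rho$, and then $\int x\,d\mu_\om\le1$. No such bound holds for general $\om$. Instead, we show that spectral mass at large values could be used to increase $q$.

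\begin{lemma}\label{lem:tail}
Let $\om$ be admissible, with $\tr\om\le1$ and $q(\om)\ge\Q_f(\rho\|\si)-\eta$. Then
\[
\mu_\om([T,\infty))\le\frac{4K+2\eta T}{h(T)}\qquad(T>0).
\]
\end{lemma}

\begin{proof}
The function $N(s)=\sup\{q(\om'):\tr\om'\le s\}$ is concave. Jensen's inequality and \eqref{eq:moments}, applied to $\om'=((1-\epsilon)\rho+\epsilon\si)/2$ with $\epsilon\to0$, give $N(1/2)\ge f(2)$. Therefore
\begin{equation}\label{eq:N}
N(1+1/T)\le\Q_f(\rho\|\si)+2K/T.
\end{equation}

Assume $p:=\mu_\om([T,\infty))>0$. Define a unit vector and a functional by
\[
\theta=p^{-1/2}\,1_{[T,\infty)}(\Delta)\xi,\qquad\om'=\om+\theta^*\theta/T.
\]
For $a\in\M$ we have $\tr(\theta^*\theta a^*a)=\|a\theta^*\|_2^2\ge|\ip\theta{\si^{1/2}a}|^2$, because $\|\si^{1/2}\|_2=1$. Fix $\la>0$, and put $C=\la^{-1}+\Delta^{-1}$ and $\zeta_\la=\Delta(\Delta+\la)^{-1}\xi$. Completing the square in \eqref{eq:var} yields
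\[
r_\la(\om')-r_\la(\om)\ge\inf_\zeta\big\{\|C^{1/2}(\zeta-\zeta_\la)\|^2+T^{-1}|\ip\theta\zeta|^2\big\}.
\]
Let $u=\ip\theta{\Delta(\Delta+\la)^{-1}\theta}\ge T/(T+\la)$. Then $\ip\theta{\zeta_\la}=\sqrt p\,u$ and $\ip\theta{C^{-1}\theta}=\la u$. Write $\ip\theta{\zeta_\la}=\ip\theta{\zeta_\la-\zeta}+\ip\theta\zeta$. By Cauchy--Schwarz, the infimum is at least $pu^2/(\la u+T)$. This increases with $u$, so
\[
r_\la(\om')\ge r_\la(\om)+p\Big(\frac1{T/2+\la}-\frac1{T+\la}\Big).
\]
The limits \eqref{eq:ends} give the corresponding inequalities for $\la=0$ and for the linear term of \eqref{eq:loewner}. Integrating, and using the convexity of $f$, we find
\[
q(\om')\ge q(\om)+p\big(f(T/2)-f(T)\big)\ge\Q_f(\rho\|\si)-\eta+\frac{p\,h(T)}{2T}.
\]
Since $\tr\om'\le1+1/T$, comparison with \eqref{eq:N} finishes the proof.
\end{proof}

\subsection{Recoverability via the universal and rotated Petz maps}

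\begin{theorem}\label{thm:main}
Let $(\Phi,\rho,\si)$ be a triple, and let $0\le S\le T$ with $0<T<\infty$. Read $SL$ as $0$ if $S=0$, even when $L=\infty$.
\begin{enumerate}
\item[i)] If $w\ge w_*>0$ almost everywhere on $(S,2T)$, then
\[
B\big(\rho,R_\si^u(\rho_0)\big)^2\le SL+\frac{56K}{h(T)}+\frac{200\,\delta}{w_*}.
\]
\item[ii)] If $I:=\int_S^{2T}\frac{d\la}{\la w(\la)}<\infty$, then for all $t\in\R$,
\[
B\big(\rho,R_\si^t(\rho_0)\big)\le\cosh(\pi t)\Big(\sqrt{SL}+6\sqrt{K/h(T)}+14\sqrt{I\delta}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\eta>\delta$ and $\om,\om_0$ from Lemma~\ref{lem:E}. Since $K_0\le K$, the bound of Lemma~\ref{lem:tail} holds for both $\mu$ and $\mu_0$. Choose $\tau\in[T,2T]$ minimizing $\sqrt\tau\,e(\tau)$, and put $j(x)=x/(x+\tau)$. Because $h(y)\ge(y/\tau)^2h(\tau)$ for $y\le\tau$, we have
\[
\mu([y,\infty))\le\max\{1,\tau^2/y^2\}\,\frac{4K+2\eta\tau}{h(\tau)}\qquad(y>0).
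\]
Consequently
\begin{equation}\label{eq:Y}
\int j^3d\mu=\int_0^\infty\frac{3\tau y^2}{(y+\tau)^4}\,\mu([y,\infty))\,dy\le\frac74\cdot\frac{4K+2\eta\tau}{h(\tau)}\le\frac{7K}{h(T)}+\frac{7\eta}{2m(\tau)}=:Y,
\end{equation}
and likewise for $\mu_0$. We also use
\begin{equation}\label{eq:split}
k_\la=\frac\tau\la k_\tau+\Big(1-\frac\tau\la\Big)jk_\la,\qquad
m(\tau)\ge\frac29\int_T^{2T}w(\la)\frac{d\la}\la.
\end{equation}
The identity is algebraic. The inequality follows from \eqref{eq:h}, since $\tau\la/(\tau+\la)^2\ge2/9$ for $\la\in[T,2T]$.

i) By \eqref{eq:gap} and the choice of $\tau$,
\[
\int_0^\tau e^2d\la\le SL+\frac\eta{w_*},\qquad\tau e(\tau)^2\log2\le\int_T^{2T}e^2d\la\le\frac\eta{w_*}.
\]
Since $\int_\tau^\infty k_\la^2\,d\la=j$, Minkowski's inequality with \eqref{eq:E}, \eqref{eq:Y} and \eqref{eq:split} gives
\[
\int_\tau^\infty e^2d\la\le\big(\sqrt\tau\,e(\tau)+2\sqrt Y\big)^2\le2\tau e(\tau)^2+8Y.
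\]
Moreover, $1/m(\tau)\le7/w_*$ by \eqref{eq:split}. Adding the estimates, we get
\[
\int_0^\infty e^2d\la\le SL+\frac{56K}{h(T)}+(1+3+196)\frac\eta{w_*}.
\]
Apply \eqref{eq:BE} and let $\eta\downarrow\delta$.

ii) Now \eqref{eq:gap} and Cauchy--Schwarz give
\[
\int_0^\tau\la^{-1/2}e\,d\la\le2\sqrt{SL}+\sqrt{I\eta},\qquad
\sqrt\tau\,e(\tau)\log2\le\sqrt{I\eta},\qquad
\frac1{m(\tau)}\le\frac{9I}{2\log^22}\le10I.
\]
Insert \eqref{eq:split} into the part $\la\ge\tau$ of \eqref{eq:mellin}. The first summand contributes at most $2\sqrt\tau\,e(\tau)$ after applying $E$. The second produces a function of modulus at most
\[
j\int_\tau^\infty\la^{-1/2}k_\la\,d\la=2j\arcsin\sqrt j\le\pi j^{3/2}.
\]
By \eqref{eq:E} and \eqref{eq:Y},
\[
\frac\pi{\cosh\pi t}\|E(x^{it})\|\le2\sqrt{SL}+4\sqrt{I\eta}+2\pi\sqrt{7K/h(T)+35I\eta}.
\]
The claim follows from \eqref{eq:BE} as $\eta\downarrow\delta$.
\end{proof}

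\subsection{Recoverability for the sandwiched R\'enyi quasi-entropy}

For $\alpha\in(1/2,1)\cup(1,\infty)$, let $f(x)=\operatorname{sgn}(\alpha-1)\,x^{1/\alpha-1}$ and $\Q_\alpha=|\Q_f|$. In finite dimensions, $\Q_\alpha(\rho\|\si)=\|\rho^{1/2}\si^{1/\alpha-1}\rho^{1/2}\|_\alpha$ \cite{Wilde18}.

\begin{cor}\label{cor:renyi}
There is $c_\alpha>0$ such that, for every triple and every $t\in\R$,
\[
|\Q_\alpha(\rho\|\si)-\Q_\alpha(\rho_0\|\si_0)|\ge
\begin{cases}
c_\alpha\,\Q_\alpha(\rho\|\si)^{1-\alpha}\,B_t^{2\alpha}&\text{if }\alpha>1,\\
c_\alpha\,L^{1-1/\alpha}\,B_t^{2/\alpha}&\text{if }1/2<\alpha<1\text{ and }L<\infty,
\end{cases}
\]
where $B_t=B(\rho,R^t_\si(\rho_0))/\cosh\pi t$.
\end{cor}

\begin{proof}
Here $w(\la)$ and $h(\la)$ are positive multiples of $\la^{1/\alpha-1}$ and $\la^{1/\alpha}$. Fix $\eta>\delta$ and apply Theorem~\ref{thm:main}~ii). For $\alpha>1$ we have $K\le\Q_\alpha$, and the choice $S=0$, $T=\Q_\alpha/\eta$ gives $B_t^2\le C_\alpha\Q_\alpha^{1-1/\alpha}\eta^{1/\alpha}$. For $\alpha<1$, the choice $S=(\eta/L)^\alpha$, $T\to\infty$ gives $B_t^2\le C_\alpha L^{1-\alpha}\eta^\alpha$. Let $\eta\downarrow\delta$.
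\end{proof}

By \eqref{eq:bures}, the same exponents hold for the trace norm. Both are smaller than those of \cite[Theorem~4.20]{GW}, and $L$ no longer appears for $\alpha>1$. We show next that they are optimal for the Bures distance. We make no such claim for the trace norm, where the bound of \cite{GLMR} at $\alpha=2$, $t=0$ is stronger.

\section{Optimal remainder terms}\label{sec:opt}

\subsection{Triples with an explicit optimizer}

Normalize $f$ by $|f'(1)|=1$. Let $A$ be a positive definite matrix on $H$, and let $\psi\in H$ be a unit vector. Let $\Gamma$ be a completely positive channel such that $A_0=\Gamma(A)$ is invertible and $\Gamma(\pr\psi)=\pr{\psi_0}$ is pure. Put $\bar m=\ip\psi{m(A)\psi}$, and choose $0<p\le1/8$ such that $y_1:=p\bar m$ satisfies
\begin{equation}\label{eq:small}
y_1\max\{1,\tr A\}\le1/4.
\end{equation}
The equations $y_1+y_2+y_3=1$ and $y_1\tr A+y_2/2+2y_3=1$ then have a solution with $y_2,y_3>0$. On $B(H)\oplus\C\oplus\C$, define $\Phi=\Gamma\oplus\mathrm{id}\oplus\mathrm{id}$ and
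\begin{equation}\label{eq:block}
\si=y_1A\oplus\frac{y_2}2\oplus2y_3,\qquad
\rho=\frac1Z\Big(p\pr\psi\oplus\frac{y_2}{m(1/2)}\oplus\frac{y_3}{m(2)}\Big),
\end{equation}
where $Z$ normalizes $\rho$.

\begin{lemma}\label{lem:block}
For the triple \eqref{eq:block}, we have $3/8\le Z\le17/8$. On the two scalar blocks, the ratio $\rho/\si$ lies between $1/(Zh(2))$ and $4/Z$. Moreover,
\[
\delta\le\frac pZ\big(\ip\psi{f(A)\psi}-\ip{\psi_0}{f(A_0)\psi_0}\big).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:lip}, $m(1/2)$ and $m(2)$ lie in $[1/2,2]$. Also $3/4\le y_2+y_3\le1$, which gives the bounds on $Z$. The two ratios are $1/(Zh(1/2))$ and $1/(Zh(2))$. The objective in \eqref{eq:pure} is concave, and its three partial derivatives at $(y_1,y_2,y_3)$ all equal $1/Z$. This point is therefore a maximizer for the input. Use it as a trial point for the output.
\end{proof}

\subsection{The optimal remainder for uniformly regular functions}

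Call $f$ \emph{uniformly regular} with constant $\kappa>0$ if $w\ge\kappa m$ almost everywhere. For $0<\eps\le1$ let $J_\eps=\{\la\ge\eps:h(\la)\le1/\eps\}$, so that $\Psi_f(\eps)=\eps\inf_{J_\eps}m$. Put $\Psi_f(0)=0$. The function $\Psi_f$ is nondecreasing.

\begin{theorem}\label{thm:sharp}
Let $|f'(1)|=1$.
\begin{enumerate}
\item[i)] If $f$ is uniformly regular with constant $\kappa$, then every triple with $L<\infty$ satisfies
\[
\delta\ge\kappa\,\Psi_f\Big(\frac{B(\rho,R_\si^u(\rho_0))^2}{500L}\Big).
\]
Moreover, $J_\eps$ is compact and $\Psi_f(\eps)\le C_\kappa\Psi_f(\eps/2)$.
\item[ii)] For any $f$, any $0<\eps\le1/4$ and any $\la\in J_\eps$, there is a triple acting on a space of dimension at most five, with $L\le48$ and $\delta\le16\,\eps\,m(\la)$, such that
\[
B(\rho,R(\rho_0))^2\ge\eps/500
\]
for every positive trace-preserving map $R$ with $R(\si_0)=\si$.
\end{enumerate}
\end{theorem}

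For uniformly regular $f$, choosing $\la$ to minimize $m$ in ii) gives $\delta\le16\Psi_f(\eps)$. So on the class $L\le L_*$, with $L_*\ge48$, the two parts match up to constants depending only on $\kappa$ and $L_*$.

\begin{proof}
i) For $c>1$, \eqref{eq:h} gives
\[
h(c\la)\ge\frac14\int_\la^{c\la}w(y)\,dy\ge\frac\kappa4\,h(\la)\log c.
\]
Thus $h(c\la)\ge2h(\la)$ for $c=2+\exp(8/\kappa)$. In particular $h$ is unbounded and $J_\eps$ is compact. Every point of $J_{\eps/2}$ is within a factor $c$ of a point of $J_\eps$, so \eqref{eq:lip} gives $\Psi_f(\eps)\le2c\,\Psi_f(\eps/2)$.

Jensen's inequality for $g$ and \eqref{eq:moments} give $\Q_f(\rho\|\si)\le g(L)\le f(1)+L-1$. Since $f(2)\ge f(1)-1$, we obtain
\begin{equation}\label{eq:KL}
K\le L.
\end{equation}
Let $\eps=B(\rho,R^u_\si(\rho_0))^2/(500L)$, which we may assume positive. Take $S=\eps$, and choose $T$ with $h(2T)=1/\eps$. Then $S\le1/2\le T$, $(S,2T)\subset J_\eps$, and $h(T)\ge1/(4\eps)$. Theorem~\ref{thm:main}~i) yields
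\[
500L\eps\le225L\eps+\frac{200\,\delta}{\kappa\inf_{J_\eps}m}.
\]
As $L\ge1$, the claim follows.

ii) We use Lemma~\ref{lem:block} and the bound $f(\la)-f(2\la)\le m(\la)$.

\emph{Case 1: $\la\ge2$.} Take $H=\C^2$, $A=\la1$, $\psi=(1,0)$, $\Gamma=\tr$ and $p=\eps/8$. Then $y_1\tr A=2ph(\la)\le1/4$, so \eqref{eq:small} holds. We get $L\le4/Z\le48$ and $\delta\le pm(\la)/Z\le\eps m(\la)/3$.

The outputs satisfy $\rho_0\ge\si_0/(2Zh(\la))$, and hence $R(\rho_0)\ge\si/(2Zh(\la))$. The projection onto $(0,1)\in H$ therefore has probability at least $p/(2Z)\ge\eps/34$ in $R(\rho_0)$. It has probability zero in $\rho$. Apply \eqref{eq:bures}.

\emph{Case 2: $\la<1/24$ and $m(\la)\le1$.} Take
\[
A=\operatorname{diag}(1,\la,3\la),\qquad\psi=\big(\sqrt{1-12\la},\sqrt{6\la},\sqrt{6\la}\big),\qquad p=\frac\eps{8\la}.
\]
Let $\Gamma$ exchange the last two basis vectors with probability $1/2$. Then $\psi_0=\psi$ and $A_0=\operatorname{diag}(1,2\la,2\la)$. By \eqref{eq:lip}, $1/2\le\bar m\le3/2$, so $y_1\tr A\le7/32$ and \eqref{eq:small} holds. The loss satisfies
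\[
\delta\le\frac{6p\la}Z\big(f(\la)+f(3\la)-2f(2\la)\big)\le2\eps\,m(\la).
\]
We have $\ip\psi{A^{-1}\psi}\le9$ and $\ip\psi{A_0^{-1}\psi}\le7$. Since $7/\bar m>4$, it follows that
\[
\rho\le\frac9{Z\bar m}\si\le48\si,\qquad\rho_0\le\frac7{Z\bar m}\si_0,\qquad R(\rho_0)\le\frac7{Z\bar m}\si.
\]
The projection onto $(0,3,1)/\sqrt{10}$ has probability $1.2\,\eps/Z$ in $\rho$, and at most $1.05\,\eps/Z$ in $R(\rho_0)$. By \eqref{eq:bures},
\[
B(\rho,R(\rho_0))^2\ge\big(\sqrt{1.2}-\sqrt{1.05}\big)^2\eps/Z\ge\eps/500.
\]

\emph{Remaining cases.} Here $m(\la)\ge1/24$, by \eqref{eq:lip}. Since $h(2)\le4\le1/\eps$, the point $2$ lies in $J_\eps$. Case 1 at that point gives a triple with $\delta\le2\eps/3\le16\,\eps\,m(\la)$.
\end{proof}

\begin{exam}
For every operator anti-monotone $f_1$ and $0<r<1$, the function $f_1(x^r)$ is uniformly regular with $\kappa=\sin(\pi r)/(\pi r)$. By linearity it suffices to check $-x^r$, where $w=\kappa m$, and $(x^r+s)^{-1}$ with $s\ge0$, where
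\[
w(\la)=\frac{\la^r\sin\pi r}{\pi\,|s+\la^re^{i\pi r}|^2},\qquad m(\la)=\frac{r\la^r}{(s+\la^r)^2}.
\]
So every operator anti-monotone function is a pointwise limit of uniformly regular ones. After normalization, the sandwiched case has $m(\la)=\la^{1/\alpha-1}$ and $\Psi_f(\eps)=\eps^{\max\{\alpha,1/\alpha\}}$. The remainder need not be a power. If $b=0$ and $d\nu=d\la/\log^s(2+\la)$ with $s>0$, then $m\asymp w$ and $\Psi_f(\eps)\asymp\eps/\log^s(1/\eps)$ as $\eps\to0$.
\end{exam}

\subsection{Remainders with a state-independent constant}

\begin{theorem}\label{thm:universal}
For any nonconstant operator anti-monotone $f$ and any $\kappa>0$, the following are equivalent:
\begin{enumerate}
\item[i)] $f+\kappa\log$ is operator anti-monotone, that is, $d\nu\ge\kappa\,d\la$.
\item[ii)] $\delta\ge-\kappa\log F(\rho,R^u_\si(\rho_0))$ for all finite-dimensional triples.
\item[iii)] $\delta\ge\kappa\,B(\rho,R_\si^u(\rho_0))^2$ for all triples.
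\end{enumerate}
\end{theorem}

\begin{proof}
The implication i) $\Rightarrow$ iii) follows from \eqref{eq:gap} and \eqref{eq:BE}.

For i) $\Rightarrow$ ii), we apply the interpolation argument of \cite{JRSWW} to the operators of Lemma~\ref{lem:E}. The function $G(z)=\ip\xi{\Delta^zV\Delta_0^{-z}\xi_0}$ is entire and bounded on $0\le\operatorname{Re}z\le1/2$. It satisfies $|G(it)|\le1=G(0)$ and
\[
-G'(0)=\int_0^\infty(r_\la-r^0_\la)\,d\la\le\eta/\kappa.
\]
The Poisson inequality for $\log|G|$ on the strip (Hirschman's lemma, \cite[Lemma~A.1]{JRSWW}) gives, for $0<s<1/2$,
\[
\log|G(s)|\le\int_\R\frac{\sin2\pi s}{\cosh2\pi t+\cos2\pi s}\,\log|G(\tfrac12-it)|\,dt.
\]
Divide by $s$ and let $s\downarrow0$. Fatou's lemma and \eqref{eq:fid} give
\[
\eta/\kappa\ge-\int\log F(\rho,R^t_\si(\rho_0))\,d\beta(t).
\]
Now use the concavity of $\log F(\rho,\cdot)$ and let $\eta\downarrow\delta$.

Conversely, either ii) or iii) implies $\delta\ge\kappa B(\rho,R^u_\si(\rho_0))^2$ in finite dimensions. Rescale $f$ and $\kappa$ so that $|f'(1)|=1$. Fix a function
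\[
\phi(\la)=\sum_{l=1}^n\frac{c_l}{x_l+\la}\qquad(c_l\in\R,\ x_l>0),
\]
and let $s>\max_lx_l$. In $\C^{n+1}$, let $v$ be the last basis vector, $\psi=n^{-1/2}(1,\dots,1,0)$ and $\chi=n^{1/2}(c_1,\dots,c_n,0)$. Put
\[
A_0=\operatorname{diag}(x_1,\dots,x_n,s),\qquad A=A_0+\epsilon\big(|\chi\rangle\langle v|+|v\rangle\langle\chi|\big).
\]
Let $\Gamma$ be the pinching by $\pr v$ and its complement. Form the triple \eqref{eq:block} with a fixed small $p$ and with $\epsilon\to0$.

We have $\ip\psi{A\psi}=\ip\psi{A_0\psi}$. Block inversion gives, for $\la\ge0$,
\[
\ip\psi{(A+\la)^{-1}\psi}-\ip\psi{(A_0+\la)^{-1}\psi}=\frac{\epsilon^2\phi(\la)^2}{s+\la-\epsilon^2\ip\chi{(A_0+\la)^{-1}\chi}}.
\]
By Lemma~\ref{lem:block} and dominated convergence,
\begin{equation}\label{eq:upper}
\limsup_{\epsilon\to0}\frac{Z\delta}{p\epsilon^2}\le\int\frac{\phi(\la)^2}{s+\la}\,d\nu(\la).
\end{equation}

With $z=1/2-it$, the first block of $R_\si^t(\rho_0)$ is $\frac pZ\pr{A^zA_0^{-z}\psi}$. The divided-difference formula for the derivative of a matrix function gives
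\[
\lim_{\epsilon\to0}\frac{\ip v{A^zA_0^{-z}\psi}}\epsilon
=s^z\sum_lc_l\frac{x_l^{-z}-s^{-z}}{s-x_l}
=s^z\,\frac{\cosh\pi t}\pi\int_0^\infty\la^{-1/2+it}\frac{\phi(\la)}{s+\la}\,d\la.
\]
The projection $\pr v$ has probability zero in $\rho$. So \eqref{eq:bures}, Fatou's lemma and \eqref{eq:planch} give
\begin{equation}\label{eq:lower}
\liminf_{\epsilon\to0}\frac{Z\,B(\rho,R_\si^u(\rho_0))^2}{p\epsilon^2}\ge\int_0^\infty\frac{s\,\phi(\la)^2}{(s+\la)^2}\,d\la.
\end{equation}
Compare \eqref{eq:upper} with \eqref{eq:lower}, multiply by $s$, and let $s\to\infty$. The result is $\int\phi^2d\nu\ge\kappa\int\phi^2d\la$.

The functions $(1+\la)\phi(\la)$ are uniformly dense in $C([0,\infty];\R)$. Indeed, differentiating $(1+\la)/(x+\la)$ at $x=1$ shows that their closure contains $(1+\la)^{-k}$ for all integers $k\ge0$. Since $(1+\la)^{-2}d\nu$ and $(1+\la)^{-2}d\la$ are finite measures, we conclude that $d\nu\ge\kappa\,d\la$.
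\end{proof}

\begin{rem}
Conditions i) and ii) are also equivalent for the standard $f$-divergence. In that case i) $\Rightarrow$ ii) is \eqref{eq:JRSWW} combined with data processing for $f+\kappa\log$. For the converse, repeat the computation with $\rho=p\pr\psi\oplus(1-p)$ and $\si=pA\oplus(1-p\tr A)$.
\end{rem}

\section{Reversibility}\label{sec:rev}

Call a triple \emph{reversible} if some channel maps $\rho_0$ to $\rho$ and $\si_0$ to $\si$. Let $\Lambda=\supp\nu\setminus\{0\}$. For standard $f$-divergences, conditions on the size of $\Lambda$ appear in \cite{HMPB,Hiai}, and Jen\v cov\'a \cite{Jen12} showed that a single point is not enough. The growth condition on $h$ below comes from the optimization.

\begin{theorem}\label{thm:rev}
Let $f$ be nonconstant and operator anti-monotone.
\begin{enumerate}
\item[i)] Every finite-dimensional triple with $\delta=0$ is reversible if and only if $h$ is unbounded and $\Lambda$ is infinite.
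\item[ii)] Suppose that $h$ is unbounded and
\begin{equation}\label{eq:muntz}
\sum_{\la\in\Lambda}\frac{\sqrt\la}{1+\la}=\infty.
\end{equation}
Then every triple with $\delta=0$ satisfies $R^t_\si(\rho_0)=\rho$ for all $t$. Along any sequence of triples with $L$ bounded and $\delta\to0$, we have $B(\rho,R_\si^t(\rho_0))\to0$ for each $t$.
\item[iii)] If $\Lambda$ is bounded and \eqref{eq:muntz} fails, there is an irreversible triple on a separable Hilbert space with $L<\infty$ and $\delta=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Sufficiency in i), and ii).} Consider either a constant sequence of triples with $\delta=0$, or a sequence as in ii). In both cases $K$ is bounded, by \eqref{eq:KL} after normalizing $f$. Apply Lemma~\ref{lem:E} with $\eta_n\to0$. Let $E_n$ be the resulting maps, and let $\bar\mu_n$ be the resulting measures $\mu+\mu_0$.

By Lemma~\ref{lem:tail}, $\limsup_n\bar\mu_n([T,\infty))\to0$ as $T\to\infty$. By \eqref{eq:gap} and \eqref{eq:var},
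\[
\bar\mu_n((0,S])\le4Sr_S\le4\inf_{a\in\M}\big\{\|\xi-\si^{1/2}a\|_2^2+S\|a\|^2\big\}.
\]
The right side is at most $4SL$. For a fixed triple it tends to zero with $S$ even if $L=\infty$, since $\si^{1/2}\M$ is dense. Thus $(\bar\mu_n)$ is tight on $(0,\infty)$. It suffices to treat subsequences along which $\bar\mu_n$ converges weakly, say to $\bar\mu$.

Let $\mathcal K$ be the space of functions $\phi=\int a(\la)k_\la\,d\nu(\la)$ with $a\in C_c(0,\infty)$. They are bounded and continuous, and \eqref{eq:gap} gives $\|E_n(\phi)\|\le\|a\|_{L^2(\nu)}\sqrt{\eta_n}$. By \eqref{eq:E},
\[
\limsup_n\|E_n(x^{it})\|\le\sqrt2\,\operatorname{dist}_{L^2(\bar\mu)}(x^{it},\mathcal K).
\]
In view of \eqref{eq:BE}, it remains to show that $\mathcal K$ is dense in $L^2(\bar\mu)$. If $u\in L^2(\bar\mu)$ annihilates $\mathcal K$, then $G(\la):=\int k_\la u\,d\bar\mu$ vanishes on $\Lambda$.

For a fixed finite-dimensional triple, the number of atoms of $\bar\mu_n$ is bounded, so $\bar\mu$ has finite support. Then $G$ is rational, and $G=0$ if $\Lambda$ is infinite. In general,
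\[
G(z^2)=\frac1{2i}\int\Big(\frac1{z-i\sqrt x}-\frac1{z+i\sqrt x}\Big)u(x)\,d\bar\mu(x)\qquad(\operatorname{Re}z>0)
\]
is a linear combination of analytic functions with nonnegative real part. It is therefore a quotient of bounded analytic functions. Unless it vanishes identically, its zeros satisfy the Blaschke condition $\sum\operatorname{Re}z/(1+|z|^2)<\infty$ \cite{Duren}. So \eqref{eq:muntz} also forces $G=0$. In both cases $u=0$, by uniqueness of Stieltjes transforms.

\smallskip
\emph{Necessity of unbounded $h$.} Suppose that $h_\infty:=\sup h<\infty$. Then $g$ extends continuously to $0$, with $g'(0)=h_\infty$. Take the probability vectors
\[
\si=(\tfrac12,\tfrac14,\tfrac14),\qquad\rho=(1-3s,s,2s),
\]
and let $\Phi$ merge the last two outcomes. Choose $0<s<1/6$ with $8sh_\infty\le2(1-3s)g'(2)$. Comparing partial derivatives shows that the concave function $\sum_i\rho_i\,g(y_i/\si_i)$ is maximal on the closed simplex at $y=(1,0,0)$. For the output, the maximum is likewise at $(1,0)$. By \eqref{eq:pure}, both divergences equal $(1-3s)g(2)+3s\,g(0)$. However, $\rho_0\ge6s\si_0$ while $\rho\not\ge6s\si$, so the triple is irreversible.

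\smallskip
\emph{A pinching construction.} Let $\rho=\pr\psi$, let $\si$ be a faithful density operator on $H$, and assume that $\psi\in\si H$, so that $L<\infty$. Let $P$ be a projection such that
\begin{equation}\label{eq:krylov}
\psi\in PH,\qquad(\si+\la)^{-1}\psi\in PH\quad(\la\in\supp\nu).
\end{equation}
Let $\Phi$ be the pinching by $P$ and $1-P$. Then $\rho_0=\rho$ and $\ip\psi{\si_0\psi}=\ip\psi{\si\psi}$. Also $(\si_0+\la)^{-1}\psi=(\si+\la)^{-1}\psi$ for $\la\in\supp\nu$. Hence $\delta=0$ by \eqref{eq:pure} and \eqref{eq:loewner}.

Suppose that this triple is reversible. Data processing for $x\mapsto(x+\la)^{-1}$ then gives
\[
\ip\psi{(\si+\la)^{-1}\psi}=\ip\psi{(\si_0+\la)^{-1}\psi}\qquad\text{for all }\la>0.
\]
The two sides are the maxima of the strictly concave function $2\operatorname{Re}\ip y\psi-\ip y{(\si+\la)y}$ over $H$ and over $PH$. Thus $(\si+\la)^{-1}\psi\in PH$ for all $\la>0$. It follows that $PH$ contains the component of $\psi$ in every eigenspace of $\si$.

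\smallskip
\emph{Necessity of infinite $\Lambda$.} If $\Lambda$ is finite, take $\dim H=|\supp\nu|+2$. Let $\si$ have simple spectrum, and let $\psi$ have a nonzero component in each eigenspace. Let $PH$ be the span of the vectors in \eqref{eq:krylov}. It is a proper subspace, so the triple is irreversible.

\smallskip
\emph{Proof of iii).} Let $H=L^2(0,\sqrt6)$, and let $\mathcal D=-d^2/dy^2$ with Dirichlet boundary conditions. Then $\si=\mathcal D^{-1}$ has trace $\sum_n6/(\pi n)^2=1$. Let $PH=L^2(0,1)$. This subspace contains no eigenfunction of $\si$, so it is enough to find a nonzero $\psi\in C_c^\infty(0,1)$ satisfying \eqref{eq:krylov}.

By hypothesis $\sum_\Lambda\sqrt\la<\infty$. Choose a cofinite set $\Lambda'\subset\Lambda$ with $4\sum_{\Lambda'}\sqrt\la<1/3$, and a nonzero $\chi\in C_c^\infty(1/3,2/3)$. Define $\psi$ by its Fourier transform
\[
\widehat\psi(k)=\widehat\chi(k)\prod_{\la\in\Lambda}(1+\la k^2)\prod_{\la\in\Lambda'}\Big(\frac{\sin(2\sqrt\la\,k)}{2\sqrt\la\,k}\Big)^2.
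\]
The products converge locally uniformly and equal one at $k=0$. Since $(1+u^2)\sin^2(2u)\le4u^2$ for real $u$, the two factors belonging to each $\la\in\Lambda'$ have product at most one. So $\widehat\psi$ is nonzero and rapidly decreasing. Polynomial factors do not enlarge supports, and each squared sine factor enlarges them by at most $4\sqrt\la$ on either side. By dominated convergence, $\psi\in C_c^\infty(0,1)$.

Omitting one factor $1+\la k^2$ gives, in the same way, $\psi_\la\in C_c^\infty(0,1)$ with $(1+\la\mathcal D)\psi_\la=\psi$. Thus $(\si+\la)^{-1}\psi=\mathcal D\psi_\la\in PH$ for $\la\in\Lambda$, and $\si^{-1}\psi=\mathcal D\psi\in PH$. Normalizing $\psi$ completes the proof.
\end{proof}

\begin{rem}\label{rem:GW}
The function
\[
f(x)=\int_0^\infty\frac{d\la}{(1+\la)^2(x+\la)}=\frac{x-1-\log x}{(x-1)^2}
\]
is regular in the sense of \cite{GW}, and $h\le1$. The three-outcome example above has faithful states and $\delta=0$, but is irreversible. Letting $S\to0$ and $T\to\infty$ in \eqref{eq:GW} would give exact recovery. So \cite[Lemma~4.19]{GW} and the implication iii) $\Rightarrow$ vi) of \cite[Corollary~4.23]{GW} fail for this $f$. The estimate of the third term in that lemma is carried over from the case $\om=\rho$, where it rests on $\int x\,d\mu_\om=1$. Lemma~\ref{lem:tail} supplies the missing bound. For power functions, Corollary~\ref{cor:renyi} confirms the rates stated in \cite[Theorem~4.20]{GW} and improves them.
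\end{rem}

\begin{exam}
The negative of the digamma function has $\nu=\sum_{n\ge0}\delta_n$, where $\delta_n$ is the unit mass at $n$. It is not regular, but Theorem~\ref{thm:rev}~ii) applies. For $f(x)=-x+\sum_{n\ge1}2^{-n}(x+4^{-n})^{-1}$, preservation of $\Q_f$ implies reversibility in every finite dimension, but not in infinite dimensions.
\end{exam}

\section{Conclusion}

We have found the optimal Bures remainder, up to constants, for uniformly regular $f$ and bounded max-relative entropy. We have also characterized the functions for which \eqref{eq:JRSWW} extends to $\Q_f$ in finite dimensions, and those for which $\Q_f$ detects reversibility in finite dimensions.

Three questions are not settled here. We do not know whether \eqref{eq:muntz} is necessary in infinite dimensions when $\Lambda$ is unbounded. We have not determined the optimal remainder for general $f$ without uniform regularity. Nor have we determined the optimal remainder in the trace norm.

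\begin{thebibliography}{99}
\small
\bibitem{Bhatia} R.~Bhatia, \emph{Matrix Analysis}, Springer, 1997.
\bibitem{CV17} E.~A.~Carlen and A.~Vershynina, Recovery map stability for the data processing inequality, arXiv:1710.02409.
\bibitem{CV18} E.~A.~Carlen and A.~Vershynina, Recovery and the data processing inequality for quasi-entropies, arXiv:1710.08080.
\bibitem{CS} S.~Cree and J.~Sorce, Approximate Petz recovery from the geometry of density operators, arXiv:2108.10893.
\bibitem{Duren} P.~L.~Duren, \emph{Theory of $H^p$ Spaces}, Academic Press, 1970.
\bibitem{FH} T.~Faulkner and S.~Hollands, Approximate recoverability and relative entropy II: 2-positive channels of general von Neumann algebras, arXiv:2010.05513.
\bibitem{FR} O.~Fawzi and R.~Renner, Quantum conditional mutual information and approximate Markov chains, \emph{Commun. Math. Phys.} 340 (2015), 575--611.
\bibitem{GLMR} L.~Gao, H.~Li, I.~Marvian and C.~Rouz\'e, Sufficient statistic and recoverability via quantum Fisher information metrics, arXiv:2302.02341.
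\bibitem{GW} L.~Gao and M.~M.~Wilde, Recoverability for optimized quantum $f$-divergences, arXiv:2008.01668.
\bibitem{Hiai} F.~Hiai, \emph{Quantum $f$-Divergences in von Neumann Algebras}, Springer, 2021.
\bibitem{HMPB} F.~Hiai, M.~Mosonyi, D.~Petz and C.~B\'eny, Quantum $f$-divergences and error correction, arXiv:1008.2529.
\bibitem{Hollands} S.~Hollands, Variational approach to relative entropies with an application to QFT, \emph{Lett. Math. Phys.} 111 (2021).
\bibitem{Jen12} A.~Jen\v cov\'a, Reversibility conditions for quantum operations, arXiv:1107.0453.
\bibitem{Jen17} A.~Jen\v cov\'a, Preservation of a quantum R\'enyi relative entropy implies existence of a recovery map, arXiv:1604.02831.
\bibitem{Jen21} A.~Jen\v cov\'a, R\'enyi relative entropies and noncommutative $L_p$-spaces II, \emph{Ann. Henri Poincar\'e} 22 (2021).
\bibitem{JvL} A.~Jen\v cov\'a and L.~van Luijk, Sufficient positive maps between von Neumann algebras: R\'enyi divergences, arXiv:2608.28510.
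\bibitem{JRSWW} M.~Junge, R.~Renner, D.~Sutter, M.~M.~Wilde and A.~Winter, Universal recovery maps and approximate sufficiency of quantum relative entropy, arXiv:1509.07127.
\bibitem{Kosaki} H.~Kosaki, Relative entropy of states: a variational expression, \emph{J. Operator Theory} 16 (1986), 335--348.
\bibitem{Li} H.~Li, Monotonicity of optimized quantum $f$-divergence, arXiv:2104.12890.
\bibitem{Petz88} D.~Petz, Sufficiency of channels over von Neumann algebras, \emph{Quart. J. Math.} 39 (1988), 97--108.
\bibitem{Terp} M.~Terp, \emph{$L^p$ Spaces Associated with von Neumann Algebras}, notes, Copenhagen University, 1981.
\bibitem{Wilde15} M.~M.~Wilde, Recoverability in quantum information theory, arXiv:1505.04661.
\bibitem{Wilde18} M.~M.~Wilde, Optimized quantum $f$-divergences and data processing, arXiv:1710.10252.
\bibitem{Yang} T.-H.~Yang, Quantum data processing equality, arXiv:2609.33815.
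\end{thebibliography}
\end{document}
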